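# Single-Transducer Admittance Determines Piecewise Smooth Stiffness Damage in a Plate With Known Random Mass Density

Claude

*Autonomous unpublished manuscript*

***Abstract*—Impedance-based structural health monitoring infers a field of damage from one scalar function of frequency, and the problem is usually regarded as underdetermined. In this article, we prove that it has a unique solution for a viscously damped Kirchhoff plate with a generic mass density. The plate may have any Lipschitz shape and is clamped on at least part of its edge. Its healthy stiffness and its density are known exactly, and the density contains an arbitrarily small Gaussian fluctuation of finite smoothness. With probability one, the admittance of one uniform piezoelectric patch on any frequency interval distinguishes all piecewise smooth fields of partial stiffness loss. The number, shapes, and severity profiles of the damaged regions are unknown. With broadband data, the recovery is Hölder stable on compact damage classes, away from the edge and from junctions of damage boundaries. For a plate divided into polygonal segments, of which at most $p$ are damaged, almost any $2p+1$ frequencies determine the locations and severities. The model is not linearized in the damage.**

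***Index Terms*—Structural health monitoring, piezoelectric admittance, identifiability, inverse problem, random medium, Hölder stability.**

## I. Introduction

A piezoelectric patch bonded to a structure can excite it and sense its response at the same time. The electrical admittance of the patch therefore changes when the structure is damaged, and this effect is widely used in structural health monitoring (SHM) [1], [2]. Detection only requires a change in the admittance. Diagnosis requires that different damage produce different admittances.

Model-based diagnosis searches for the damage whose predicted admittance fits the measurement. Linearized formulations lead to rank-deficient systems, which have been treated by prescreening and by sparsity constraints [3], [4]. Huang *et al.* [1] remove the linearization and search a full finite element model by Bayesian optimization. Their aim is a single correct answer, but their experiments return several locations with nearly equal residuals. Noise and model error contribute to this ambiguity. It leaves open whether even the exact admittance of one patch determines the damage.

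Counting variables suggests that it does not, since the data depend on one variable and the damage depends on two. Uniqueness theorems for a single source and receiver accordingly restrict the unknown, for example by ordering or symmetry assumptions [5], [6]. General coefficients can be recovered with one specially designed source, but the response is then recorded on a continuum of receivers [7], [8]. Results for plates likewise use spatially resolved boundary data [9], [10].

For unknowns with finitely many parameters, more is known. Sontag [11] and Alberti *et al.* [12] reduce an analytic problem to finitely many generic measurements, and Cârstea [13] obtains Hölder stability. These results assume that the complete data determine the unknown, which is the point in question here. Alberti, Sanna, and Santacesaria [14] show that one random excitation identifies a finite-dimensional class of conductivities, using a number of sensors that grows with the dimension. We know of no published uniqueness theorem for general two-dimensional damage of a bounded structure from one fixed actuator that is also the only sensor.

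In this work, we show that the fine heterogeneity of the healthy structure supplies the missing information. It scatters waves into every part of the plate, and it encodes the damage differently at different frequencies. The physical idea is familiar from one-channel time reversal [15] and single-sensor ultrasound imaging [16]. Our proof balances a probability estimate against a covering number, as in the embedding theorem of Hunt and Kaloshin [17]. The probability estimate rests on a quantitative rank condition, related to the qualitative one in [14]. The main work is to establish this condition for the plate equation.

The contributions, for a plate whose known density is random in the sense of Assumption 3 below, are as follows:

1) almost sure uniqueness among all piecewise smooth fields of partial stiffness loss, with no convexity or line-of-sight condition;
2) interior Hölder stability from broadband data on compact, possibly infinite-dimensional, damage classes, away from junctions;
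3) identification of $p$ damaged segments from almost any $2p+1$ frequencies.

Section II reviews the model. Section III states the theorems and derives them from three lemmas. Section IV treats the segment model of [1], and Section V concludes. The lemmas are proved in the Appendix.

## II. Review of the Admittance Model

Put $K=200$; this value is not optimized. We regard the plate as a subset of a large square, whose opposite sides are identified to form a torus $\mathbb T^2$.

*Assumption 1 (Structure):* The plate is a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$. It is clamped on a nonempty finite union of closed boundary arcs and free elsewhere. The healthy bending stiffness $D_h\in C^K(\mathbb T^2)$ is positive, and the Poisson ratio is a constant $\nu\in[0,1/2]$. The patch is a Lipschitz domain $P$ with piecewise smooth boundary and $\overline P\subset\Omega$.

Let $V$ be the closure in $H^2(\Omega)$ of the smooth functions that vanish near the clamped arcs. A stiffness loss $s(x)<1$ gives the stiffness $D=(1-s)D_h$. With mass density $\rho>0$, define $L:V\to V^*$ and the patch functional $\ell$ by

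$$
\begin{aligned}
\langle Lu,v\rangle&=\int_\Omega D\,E(u,v)-z\int_\Omega\rho uv,\qquad \ell(v)=\int_P\Delta v,\\
E(u,v)&=(1-\nu)\nabla^2u:\nabla^2v+\nu\,\Delta u\,\Delta v .
\end{aligned}\tag{1}
$$

All pairings are bilinear. For $z\notin(0,\infty)$, put $G=L^{-1}$. The *response* is $u=G\ell$, and $H_s(z)=\ell(u)$ is holomorphic in $z$. In the standard model of a thin uniform patch [18], the admittance is

$$
Y_s(\omega)=-i\omega\left[C_p+\vartheta H_s(\omega^2+i\alpha\omega)\right].\tag{2}
$$

The capacitance $C_p$, the coupling constant $\vartheta>0$, and the damping constant $\alpha>0$ are known.

*Assumption 2 (Damage):* For some $d\ge0$, there are functions $g_1,\dots,g_d$ and $f_\sigma$, $\sigma\in\{\pm\}^d$, in $C^\infty(\mathbb T^2)$ such that

$$
s(x)=f_{\sigma(x)}(x),\qquad \sigma(x)=(\operatorname{sign}g_1(x),\dots,\operatorname{sign}g_d(x)).
$$

On $\overline\Omega$, we have $f_\sigma<1$, the gradient of $g_i$ does not vanish on the *interface* $\{g_i=0\}$, and any two interfaces meet in finitely many points, called *junctions*.

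We write $\theta=(g_i,f_\sigma)$ and denote the set of such parameters by $\Theta_d$. Smooth fields, smooth inclusions, and polygonal regions are all covered, and the damage may reach the edge. Neither $d$ nor $\theta$ is known.

*Assumption 3 (Density):* The density is a known realization of

$$
\rho=\rho_h+\sum_{j\ge1}\sigma_j\xi_je_j,\qquad cj^{-q}\le\sigma_j\le Cj^{-K}.\tag{3}
$$

Here $\rho_h\in C^K(\mathbb T^2)$ is positive, $(e_j)$ is the real orthonormal Fourier basis ordered by wavenumber, and the $\xi_j$ are independent standard normal variables. The constants $c,C>0$ and $q\ge K$ are arbitrary.

The series converges in $C^K$ almost surely, and its amplitude may be as small as desired. All almost sure statements refer to the event $\min_{\overline\Omega}\rho>0$. Some densities must be excluded: if the healthy plate and the patch share a mirror symmetry, then every damage has the same admittance as its mirror image.

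## III. Identifiability From a Single Transducer

### A. Main Results

*Theorem 1:* Under Assumptions 1 and 3, the following holds almost surely. If $s$ and $s'$ satisfy Assumption 2 and $Y_s=Y_{s'}$ on a nonempty open interval of frequencies, then $s=s'$ almost everywhere in $\Omega$.

The exceptional event does not depend on $s$ or $s'$. The damage may therefore be chosen with full knowledge of the density.

*Theorem 2:* Under Assumptions 1 and 3, the following holds almost surely. Let $\mathcal K\subset\Theta_d$ be compact in the $C^\infty$ topology. Let $S_0\subset\Omega$ be compact and contain no junction of any member of $\mathcal K$. Then there are $C,\gamma>0$ such that

$$
\|s-s'\|_{L^1(S_0)}\le C\left(\max_{0\le\omega\le\bar\omega}|Y_s(\omega)-Y_{s'}(\omega)|+\frac1{\bar\omega}\right)^{\gamma}\tag{4}
$$

for all $s,s'$ with parameters in $\mathcal K$ and all $\bar\omega\ge1$. The constants may depend on the realization $\rho$.

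### B. Three Lemmas

We work near a positive base density $\rho_0\in C^K$ and base parameters $\theta_0,\theta_0'\in\Theta_d$. Adding functions $g_i\equiv1$ allows us to use the same $d$ for both. The sets $\mathcal U,\mathcal V,\mathcal V'$ are small open neighborhoods of these three objects in the $C^K$ norm. For a constant $\Gamma>0$ and a large integer $k$, we use

$$
z=\kappa^4,\qquad \kappa=\tau+i\Gamma\log k,\qquad k\le\tau\le2k.\tag{5}
$$

Constants, exponents, and the meaning of "large $k$" may depend on the base objects and on $\Gamma$. They are uniform over the neighborhoods and over $\tau$. The $R$th largest singular value of an operator $J$ is denoted by $\operatorname{sv}_R(J)$.

The first lemma converts high rank into small probability.

*Lemma 1:* Let $u_1,\dots,u_M$, $M\le k$, be the responses for fixed parameters in $\mathcal V\cup\mathcal V'$ and fixed values of $\tau$. Let $F(\rho)=\mathcal T(u_1,\dots,u_M)$, where $\mathcal T$ is a fixed linear map of norm at most $k$ from $V^M$ to a Hilbert space. Let $J_\rho$ be the derivative of $F$, extended complex linearly to $L^2(\mathbb T^2)$. For every $a>0$ there is $A>0$ such that, for large $k$ and $1\le R\le k$,

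$$
\mathbb P\left(\rho\in\mathcal U,\ \operatorname{sv}_R(J_\rho)\ge k^{-a},\ \|F(\rho)\|\le k^{-A}\right)\le2e^{-R}.
$$

The second lemma says that the random density leaves no shadows. Call a compact set $S\subset\Omega$ *lit* if there are $\varepsilon,a,c>0$ and neighborhoods $\mathcal U,\mathcal V$ such that, for large $k$ and each fixed $\theta\in\mathcal V$ and $\tau$,

$$
\mathbb P\Big(\rho\in\mathcal U,\ \inf_{y\in S}\ \sup_{B(y,k^{-\varepsilon})}|u|\le k^{-a}\Big)\le\exp(-k^c).\tag{6}
$$

This bound remains true when $\varepsilon$ is decreased. A point is called lit if some closed disc about it is lit.

*Lemma 2:* Every point of $\Omega$ that is not a junction of $\theta_0$ is lit for a suitable $\Gamma$.

The third lemma is deterministic. It shows that different frequencies carry independent information. Put $N=\lfloor k^{1/2400}\rfloor$ and $\tau_j=k(1+j/N)$ for $1\le j\le N$. Let $z_j$ be given by (5), and let $u_j,u_j'$ be the responses for $\theta\in\mathcal V$ and $\theta'\in\mathcal V'$. Define

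$$
F_{\theta,\theta'}(\rho)=\big(H_s(z_j)-H_{s'}(z_j)\big)_{j=1}^N,\qquad n=(\rho/D)^{1/4},\qquad n'=(\rho/D')^{1/4}.
$$

*Lemma 3:* Let $\rho\in\mathcal U$. Let $B=B(y,r)\subset\Omega$, $r\ge k^{-1/10}$, meet neither $\partial P$ nor an interface of $\theta$ or $\theta'$. Suppose that $|n-n'|\ge1/N$ on $B$ and that $\sup_{B(y,r/2)}|u_j|\ge k^{-a}$ for all $j$. Then, for some $a'$ depending only on $a$ and for large $k$, the derivative of $F_{\theta,\theta'}$ satisfies

$$
\operatorname{sv}_{\lceil N/4\rceil}(J_\rho)\ge k^{-a'}.
$$

### C. Proof of the Theorems

*Step 1 (One pair):* Fix $(\rho_0,\theta_0,\theta_0',x_0)$, where $x_0\in\Omega$ is not a junction of $\theta_0$. Lemma 2 gives $\Gamma$ and a lit disc $S$ about $x_0$. We take $\varepsilon\le10^{-4}$ in (6). Consider a pair in $\mathcal V\times\mathcal V'$ with

$$
\|s-s'\|_{L^1(S)}\ge k^{-\varepsilon/2}.\tag{7}
$$

The points of $S$ within distance $2k^{-\varepsilon}$ of $\partial P$ or of an interface have total area $O(k^{-\varepsilon})$. Hence some other point $y\in S$ has $|s(y)-s'(y)|\ge ck^{-\varepsilon/2}$. Both fields are uniformly Lipschitz on $B(y,2k^{-\varepsilon})$, so $|n-n'|\ge1/N$ on this disc for large $k$. We apply (6) at the $N$ frequencies, then Lemma 3, and then Lemma 1. This gives $A,c_1>0$, independent of the pair, such that

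$$
\mathbb P\left(\rho\in\mathcal U,\ \|F_{\theta,\theta'}(\rho)\|\le k^{-A}\right)\le Ne^{-k^c}+2e^{-N/4}\le\exp(-k^{c_1}).\tag{8}
$$

*Step 2 (All nearby pairs):* By Lemma 4(b) in the Appendix, there is $A'$ such that changing the pair by at most $k^{-A'}$ in the supremum norm changes $F_{\theta,\theta'}$ by at most $k^{-A}/2$. Choose an integer $r>4A'/c_1$.

Any subset of a $C^r$ ball of radius $b$ on $\mathbb T^2$ contains a $k^{-A'}$-net, in the supremum norm, with at most $\exp(C_bk^{2A'/r})$ elements [19]. Apply this to the pairs in $\mathcal V\times\mathcal V'$ that satisfy (7) and have $C^r$ norm at most $b$. Since $2A'/r<c_1/2$, the bounds (8) are summable over these nets and over $k$.

The Borel–Cantelli lemma now gives the following, almost surely on $\{\rho\in\mathcal U\}$. For every integer $b$ there is $k_0$ such that, for all $k\ge k_0$ and all pairs in $\mathcal V\times\mathcal V'$ of $C^r$ norm at most $b$,

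$$
\|s-s'\|_{L^1(S)}\ge k^{-\varepsilon/2}\quad\Longrightarrow\quad\|F_{\theta,\theta'}(\rho)\|\ge\tfrac12k^{-A}.\tag{9}
$$

*Step 3 (Uniqueness):* For each $d$, the quadruples of Step 1 form a separable metric space. Countably many of the sets $\mathcal U\times\mathcal V\times\mathcal V'\times\operatorname{int}S$ therefore cover them. Fix a positive $\rho$ outside the union of the corresponding null events.

Suppose that $s\ne s'$ on a set of positive measure. Choose a point $x$ off their interfaces with $s(x)\neq s'(x)$, and a member of the cover containing $(\rho,\theta,\theta',x)$. Then $\|s-s'\|_{L^1(S)}>0$. By (9), $H_s-H_{s'}$ is not identically zero in the upper half-plane. Its zeros there are isolated, and Theorem 1 follows from (2).

*Step 4 (Stability):* Let $\Lambda_j>0$ be the eigenvalues of the plate and $\phi_j$ its real mass-normalized modes. Then

$$
H_s(z)=\sum_j\frac{\ell(\phi_j)^2}{\Lambda_j-z},\qquad\sum_j\frac{\ell(\phi_j)^2}{\Lambda_j}\le C.
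$$

For $\operatorname{Im}\omega\ge0$, $\omega\ne0$, and $z=\omega^2+i\alpha\omega$, the number $(\Lambda_j-z)/(-i\omega)$ has real part at least $\alpha$. Thus $|\Lambda_j-z|\ge\alpha|\omega|$, which gives $|H_s(z)|\le C(1+|\omega|)$.

It follows that $\Psi=(Y_s-Y_{s'})/(\omega+i)^3$ is holomorphic in the upper half-plane, continuous on its closure, and bounded by $C/(1+|\omega|)$. Let $\mathcal E$ be the quantity in parentheses in (4). Since $Y_s(-\omega)=\overline{Y_s(\omega)}$ for real $\omega$, the maximum principle gives $|\Psi|\le C\mathcal E$.

Each $z_j$ corresponds to a frequency $\omega_j=\kappa_j^2-i\alpha/2+O(k^{-2})$, which lies in the upper half-plane for large $k$. Hence $\|F_{\theta,\theta'}\|\le Ck^5\mathcal E$. If $\|s-s'\|_{L^1(S)}>0$, take the least $k\ge k_0$ that satisfies (7). Then (9) yields

$$
\|s-s'\|_{L^1(S)}\le C\mathcal E^{\varepsilon/(2A+10)}.
$$

Finitely many members of the cover contain $\{\rho\}\times\mathcal K\times\mathcal K\times S_0$, and $\mathcal K$ is bounded in every $C^r$. Adding the local estimates, with the smallest of their exponents, proves Theorem 2. ∎

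## IV. Application to Structural Damage Diagnosis

In [1], the structure is divided into $m$ segments, and damage is described by a categorical location and a continuous severity. Let $\Omega_1,\dots,\Omega_m$ be disjoint segments of positive area, each the intersection of $\Omega$ with a polygon. Let $s=\sum_is_i\mathbf 1_{\Omega_i}$ with $s_i<1$.

*Corollary 1:* Under Assumptions 1 and 3, the following holds almost surely. For every such division, every $p\le m$, every open interval $I\subset(0,\infty)$, and almost every $(\omega_1,\dots,\omega_{2p+1})\in I^{2p+1}$, the values $Y_s(\omega_j)$ distinguish all fields with at most $p$ nonzero severities.

*Proof:* These fields satisfy Assumption 2, with the distinct lines that carry the polygon edges as interfaces. The admittance is real analytic in $(s_1,\dots,s_m,\omega)$. We use [12, Corollary 2.8], which extends [11]: if a jointly real analytic family of functions on an interval is injective on the $p$-sparse parameters in an open set, then almost every $2p+1$ samples are also injective on them. Theorem 1 supplies the injectivity. ∎

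For one damaged segment, three generic frequencies suffice, whatever the value of $m$. Suppose that the data are exact, the true severity is positive, and the search is restricted to severities in a compact subset of $[0,1)$ containing it. Then the misfit minimized in [1, eq. (22)], formed with the model (1)–(2), vanishes only at the true damage. By compactness, any sequence of candidates whose misfit tends to zero eventually has the correct location, and its severities converge to the true one.

## V. Conclusion

We have shown that one patch almost surely determines all piecewise smooth partial stiffness losses in a plate with known random density. In this model, the small number of channels is no obstacle to exact diagnosis.

The results have limitations. They use the continuum Kirchhoff model at all frequencies and require exact knowledge of the healthy plate. They do not decide the case of a particular density, such as a constant one, and they do not cover cracks, holes, or added mass. The stability constants are not explicit, and the exponent may be very small. Quantifying the effect of an imperfect baseline is the natural next step.

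## Appendix: Proofs of the Lemmas

### A. Lemmas Used

*Lemma 4:* Let $z$ be as in (5).

(a) If $\rho$ and $D$ lie between fixed positive constants, then $\|G\|_{V^*\to V}\le Ck$. In particular, $\|u\|_{C^{1/2}(\overline\Omega)}\le C\|u\|_V\le Ck$. The derivative of $u$ with respect to $\rho$ in the direction $\beta$ is $zG(\beta u)$.

(b) There is $\gamma_0>0$ such that $|H_s(z)-H_{\tilde s}(z)|\le Ck^6\|\theta-\tilde\theta\|_\infty^{\gamma_0}$ for $\rho\in\mathcal U$ and $\theta,\tilde\theta\in\mathcal V$. The same holds for $\mathcal V'$.

*Proof:* (a) Test $Lv=f$ with $\bar v$. The imaginary part gives $\operatorname{Im}z\int\rho|v|^2\le\|f\|_{V^*}\|v\|_V$. The real part then gives $\|v\|_V\le C(1+|z|/\operatorname{Im}z)\|f\|_{V^*}$, and $|z|/\operatorname{Im}z\le Ck$. The other claims follow from the Sobolev embedding and the resolvent identity.

(b) We use Meyers' argument [20]. Let $V_p$ be defined like $V$ in $W^{2,p}(\Omega)$. By [21, Theorem 1.4], the problem with $D=1$ and $z=0$ is uniquely solvable in $V_p$ for all data in $V_{p'}^*$, provided $p$ is near $2$ and $1/p+1/p'=1$.

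Give symmetric matrix fields the inner product defined by $E$, and let $\Pi_0$ be the orthogonal projection onto $\{\nabla^2v:v\in V\}$. The quoted result makes $\Pi_0$ bounded on some $L^{p_0}$ with $p_0>2$. By interpolation, its $L^p$ norm tends to $1$ as $p\downarrow2$.

Let $u_0$ solve the problem with $D=1$, $z=0$, and data $\ell+z\rho u$. If $D_1$ is an upper bound for $D$, then

$$
\nabla^2u=\Pi_0\big((1-D/D_1)\nabla^2u\big)+\nabla^2u_0/D_1 .
$$

A Neumann series gives $\|\nabla^2u\|_{L^p}\le Ck^5$ for a fixed $p>2$.

Now $H_s-H_{\tilde s}=\int(\tilde D-D)E(u,\tilde u)$. Since the gradients of the $g_i$ do not vanish on the interfaces, $\|\tilde D-D\|_{L^1}\le C\|\theta-\tilde\theta\|_\infty$. Hölder's inequality gives the claim with $\gamma_0=1/2-1/p$. ∎

The next lemma constructs narrow beams by geometric optics. Take a point of $\Omega$ that is not a junction of $\theta_0$. If it lies on an interface, let $\Sigma$ be that interface. Otherwise let $\Sigma$ be any straight line through it. Let $\psi$ be the signed distance from $\Sigma$ in the metric $n^2|dx|^2$, with either orientation, and let $\eta$ parametrize the foot point on $\Sigma$.

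On a small rectangle, $(\psi,\eta)$ are bi-Lipschitz coordinates, of class $C^{K-1}$ up to $\Sigma$ on each side. They depend continuously on $(\rho,\theta)$. We call this rectangle a *chart* and the curves $\eta=\text{const}$ its *rays*. Put $\delta=10/\Gamma$.

*Lemma 5:* Let $k^{-1/50}\le w\le1/\log k$, let $I$ be an interval of length $w$, and let $3I$ be the concentric interval of length $3w$. Suppose that $0\notin[t-w,t]$ and that the tube $[t-w,t+3\delta]\times3I$ lies in a fixed compact part of a chart. For large $k$, there is $f$, supported in $[t-w,t]\times3I$, such that $\|f\|_\infty\le Ck^4$ and

$$
|Gf|\ge ck^{-10}\ \text{ on }[t,t+\delta]\times I,\qquad |Gf|\le Ck^{-15}\ \text{ outside the tube}.
$$

*Proof:* *The profile.* Across $\Sigma$, a solution $W$ must have continuous deflection, slope, bending moment, and Kirchhoff shear force. Up to terms with fewer normal derivatives, these are $W$, $\partial_{\mathbf n}W$, $D\partial_{\mathbf n}^2W$, and $D\partial_{\mathbf n}^3W$. Consider $\Phi(\kappa\psi)$, where

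$$
\Phi(X)=\begin{cases}b_0e^{iX}+b_1e^{-iX}+b_2e^{X},&\psi<0,\\ b_3e^{iX}+b_4e^{-X},&\psi>0.\end{cases}
$$

Put $\mu=n_+/n_-$ on $\Sigma$, so that $D_+/D_-=\mu^{-4}$. At leading order in $\kappa$, the four conditions read

$$
\begin{aligned}
b_0+b_1+b_2&=b_3+b_4,& i(b_0-b_1)+b_2&=\mu(ib_3-b_4),\\
-b_0-b_1+b_2&=\mu^{-2}(b_4-b_3),& -i(b_0-b_1)+b_2&=-\mu^{-1}(ib_3+b_4).
\end{aligned}\tag{10}
$$

Adding the equations in each column determines $b_2$ and $b_4$ from $b_3$, and then $b_0$ and $b_1$ follow. The solution space is thus one-dimensional. With $b_3=1-i$ and $\mu_*=(\mu^2-1)/(\mu^2+1)$, we obtain

$$
b_2=1-\frac1\mu,\qquad b_4=\mu_*\Big(\frac{\mu-1}{\mu+1}+i\Big),\qquad |b_0|^2-|b_1|^2=\frac2\mu .
$$

In particular $b_0\ne0$, so (10) is an invertible system for $b_1,\dots,b_4$ when $b_0$ is prescribed. We claim that

$$
|\Phi(\kappa\psi)|\ge c\,|e^{i\kappa\psi}|.\tag{11}
$$

For $\psi>0$, this follows from $|b_4|<|b_3|$. For $\psi<0$ with $|\kappa\psi|$ large, it follows from $|b_1|<|b_0|$. In the remaining bounded range, $\kappa\psi$ approaches the real axis as $k\to\infty$, so it suffices to show that $\Phi(X)\neq0$ for real $X\le0$.

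There, $\operatorname{Im}\Phi=(1-\mu_*)(\mu\sin X-\cos X)$. At a zero of this function, (10) gives

$$
|b_0e^{iX}+b_1e^{-iX}|=\sqrt{1+\mu^2}/\mu>|b_2|.
$$

Since $\mu$ ranges over a compact subset of $(0,\infty)$, this proves (11).

*The expansion.* For $\zeta^4=1$, the identity $D|\nabla\psi|^4=\rho$ gives, on each side of $\Sigma$,

$$
e^{-\zeta\kappa\psi}L(e^{\zeta\kappa\psi}\mathcal A)=\sum_{l=1}^4(\zeta\kappa)^{4-l}\mathcal P_l\mathcal A .
$$

Here $\mathcal P_l$ has order $l$ and is independent of $\zeta$ and $\kappa$. Moreover, $\mathcal P_1$ is $4Dn^2\nabla\psi\cdot\nabla$ plus a real function. Set

$$
W=\sum_\zeta e^{\zeta\kappa\psi}\sum_{j=0}^{30}\kappa^{-j}\mathcal A_{\zeta,j},
$$

using $\zeta\in\{i,-i,1\}$ for $\psi<0$ and $\zeta\in\{i,-1\}$ for $\psi>0$. Each exponential is bounded by $|e^{i\kappa\psi}|$ on its side. Equating powers of $\kappa$ gives linear differential equations along the rays for the successive amplitudes. It remains to specify their values on $\Sigma$.

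Let $h(\eta)$ be a cutoff at scale $w$ that equals $1$ on $I$ and is supported in $3I$. For $j=0$, take the values $hb_0,\dots,hb_4$. For $j\ge1$, take zero for the amplitude corresponding to $b_0$. The interface conditions at order $j$ are then the invertible system (10) for the other four values, with right sides involving at most three derivatives of earlier amplitudes.

By induction, all amplitudes are supported in $\{\eta\in3I\}$, and $\|\mathcal A_{\zeta,j}\|_{C^l}\le Cw^{-4j-l}$ for $4j+l\le130$. Our choice of $K$ provides these derivatives. The uncancelled terms carry a factor $\kappa^{-28}$ or smaller. Hence $|LW|\le Ck^{-25}|e^{i\kappa\psi}|$ off $\Sigma$, and the four jumps are $O(k^{-25})$ in $C^2(\Sigma)$.

The leading term of $W$ is $h\mathcal A_*\Phi(\kappa\psi)$, where $\mathcal A_*>0$ solves $\mathcal P_1\mathcal A_*=0$ and equals $1$ on $\Sigma$. The other terms are $O(k^{-1/2})|e^{i\kappa\psi}|$. By (11), $|W|\ge c|e^{i\kappa\psi}|$ for $\eta\in I$.

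*The cutoff.* Let $\chi(\psi)$ rise from $0$ to $1$ on $[t-w,t]$. Let it fall to $0$ on an interval of length $w$ in $[t+2\delta,t+3\delta]$ that avoids $0$. Put $\varphi=\chi e^{-i\kappa t}W$, and note that

$$
|e^{i\kappa(\psi-t)}|=k^{-10(\psi-t)/\delta}.
$$

If the support of $\chi$ contains $0$, remove the jumps in deflection and slope by adding to $\varphi$, on one side of $\Sigma$, a function of $C^2$ norm $O(k^{-25})$. Then $\varphi\in V$.

Write $L\varphi=f+f_1$, where $f$ is the commutator term from the rise of $\chi$. Then $\|f\|_\infty\le Ck^4$. The fall of $\chi$ contributes $O(k^4k^{-20})$ to $\|f_1\|_{V^*}$. The interior residual, the remaining jumps, and the correction contribute $O(k^{-21})$. By Lemma 4(a), $\|Gf-\varphi\|_\infty\le Ck^{-15}$, and both bounds follow. ∎

The last auxiliary lemma is a quantitative analogue of the Titchmarsh convolution theorem. It says that the square of a wave of wavenumber $\Lambda$ has spectrum reaching $2\Lambda$ and essentially no further. From now on, fix $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$.

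*Lemma 6:* Let $\lambda$ be large and $c\lambda\le\Lambda\le C\lambda$. Suppose that $|U|\le2$ on $B(0,1)$ and $\|(\Delta^2-\Lambda^4)U\|_{L^2(B(0,1))}\le\lambda^{-200}$. Let $Q$ be the Fourier transform of $(\chi U)^2$.

(a) If $|\xi|\ge2\Lambda+4\lambda^{1/2}$, then $|Q(\xi)|\le C\lambda^{-200}$.

(b) If $|U(0)|=1$, then $|Q(\xi)|\ge\lambda^{-9}$ for some $\xi$ with $|\xi|\ge2\Lambda-\lambda^{3/4}$.

*Proof:* Put $v=\chi U$, so that $|\hat v|+|\nabla\hat v|\le C$. Conjugating $\Delta^2-\Lambda^4$ by $e^{-i\xi\cdot X}$ gives $p_\xi+\mathcal R_\xi$. Here $p_\xi=|\xi|^4-\Lambda^4$, and $\mathcal R_\xi$ is a differential operator with constant coefficients of size $O((|\xi|+\lambda)^3)$. For $\big||\xi|-\Lambda\big|\ge\lambda^{1/2}$, test the equation for $U$ against

$$
e^{-i\xi\cdot X}p_\xi^{-1}\sum_{j<l}(-\mathcal R_\xi/p_\xi)^j\chi .
$$

For every fixed $l$, this gives

$$
|\hat v(\xi)|\le C_l\big||\xi|-\Lambda\big|^{-l}+C_l|p_\xi|^{-1}\lambda^{-200}.
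$$

Define $\hat v_0$ by multiplying $\hat v$ by a smooth cutoff with bounded gradient. The cutoff equals $1$ within distance $\lambda^{1/2}$ of the circle $|\xi|=\Lambda$ and vanishes beyond distance $2\lambda^{1/2}$. Then $\|\hat v-\hat v_0\|_{L^1}\le C\lambda^{-200}$, and consequently

$$
\|Q-\widehat{v_0^2}\|_\infty\le C\lambda^{-200}.\tag{12}
$$

This proves (a).

For (b), $|v(0)|=1$ gives $\|\hat v_0\|_{L^1}\ge c$. The support of $\hat v_0$ is covered by $O(\lambda^{1/2})$ discs of radius $3\lambda^{1/2}$ centered on the circle. On one of them, with center $\Lambda\mathbf e$, the $L^2$ norm of $\hat v_0$ is at least $c\lambda^{-1}$. Define

$$
\hat Z(\xi)=\exp\big((\xi\cdot\mathbf e-\Lambda)/\lambda^{1/2}\big)\hat v_0(\xi).
$$

The weight is bounded above on the support and bounded below on that disc. Thus $\|Z\|_{L^2}\ge c\lambda^{-1}$ and $\||X|Z\|_{L^2}\le C\|\nabla\hat Z\|_{L^2}\le C\lambda$. At least half of the mass of $|Z|^2$ lies in a disc of radius $C\lambda^2$, so $\sup|Z|\ge c\lambda^{-3}$. The exponential weights multiply under convolution, and therefore

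$$
c\lambda^{-6}\le\sup|Z^2|\le\int\exp\big((\xi\cdot\mathbf e-2\Lambda)/\lambda^{1/2}\big)\,|\widehat{v_0^2}(\xi)|\,d\xi .
$$

The region $|\xi|<2\Lambda-\lambda^{3/4}$ contributes less than any power of $\lambda^{-1}$. The rest of the support has area $O(\lambda^2)$, and the weight is bounded there. Hence $|\widehat{v_0^2}|\ge c\lambda^{-8}$ at one of its points, and (12) proves (b). ∎

### B. Proof of Lemma 1

*Proof:* Lemma 4(a) and the resolvent identity give an exponent $b$ such that, for densities between fixed positive constants,

$$
\begin{aligned}
\|F(\rho+\beta)-F(\rho)-J_\rho\beta\|&\le k^b\|\beta\|_\infty^2,\\
\|J_{\rho+\beta}-J_\rho\|&\le k^b\|\beta\|_\infty,\\
\|J_\rho\beta\|&\le k^b\|\beta\|_{H^{-1/4}(\mathbb T^2)}.
\end{aligned}\tag{13}
$$

For the last bound, note that for $u,v\in V$ the product $uv$ lies in $C^{1/2}(\overline\Omega)$. Its extension by zero therefore lies in $H^{1/4}(\mathbb T^2)$, with norm at most $C\|u\|_V\|v\|_V$.

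Let $\Pi$ project onto $e_1,\dots,e_{M_1}$. Choose $M_1$ to be a power of $k$ so large that $\|J_\rho(1-\Pi)\|\le k^{-a}/4$. Put $t=k^{-A+a+1}$, with $A$ so large that $t\le\sigma_j$ for $j\le M_1$. Splitting the variances, we may realize the density as

$$
\rho=\tilde\rho+tZ,\qquad Z=\sum_{j\le M_1}\xi_j'e_j,
$$

where the $\xi'_j$ are standard normal variables, independent of each other and of $\tilde\rho$. Outside an event of probability $e^{-k}$, we have $\|Z\|_\infty\le CkM_1$.

Suppose that this bound and the event in the lemma both hold. If $A$ is large enough, then $\tilde\rho$ lies between fixed positive constants on $\Omega$, and (13) gives

$$
\operatorname{sv}_R(J_{\tilde\rho}\Pi)\ge\tfrac12k^{-a},\qquad \|F(\tilde\rho)+tJ_{\tilde\rho}Z\|\le2tk^{-a-1}.\tag{14}
$$

Condition on a value of $\tilde\rho$ that satisfies the first inequality. Restricting a complex matrix to real vectors, and separating the real and imaginary parts of its values, reduces its $R$th singular value by a factor of at most $\sqrt2$. Hence $tJ_{\tilde\rho}Z$ has $R$ independent real Gaussian coordinates with standard deviations at least $tk^{-a}/3$. The second inequality in (14) then has conditional probability at most $(C/k)^R\le e^{-R}$. Adding $e^{-k}\le e^{-R}$ completes the proof. ∎

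### C. Proof of Lemma 2

*Proof:* *Step 1 (The edge of the patch is lit).* Let $S$ be a compact arc in a smooth part of $\partial P$. Let $y\in S$ and $r=k^{-1/100}$. Take a bump function $\varphi_0\ge0$ supported in $B(0,1/2)$ with $\varphi_0(0)=1$. Put

$$
v(x)=(X\cdot\mathbf n_y)\varphi_0(X),\qquad X=(x-y)/r,
$$

where $\mathbf n_y$ is the outer normal of $P$ at $y$. For large $k$, we have $\ell(v)=\int_{\partial P}\partial_{\mathbf n}v\ge c$.

Let $\varphi_1$ be a cutoff at scale $r$ that is supported in $B(y,r)$ and equals $1$ near the support of $v$. The stiffness is bounded and has bounded variation, so $\|D\nabla^2v\|_{H^{1/4}}\le k^C$. The equation, interpolation between $L^2$ and $H^2$, and Lemma 4(a) give

$$
c\le|\langle Lu,v\rangle|\le k^C\|\varphi_1u\|_{H^{7/4}}\le k^{C'}\Big(\sup_{B(y,r)}|u|\Big)^{1/8}.
$$

Thus $S$ is lit for every $\Gamma$, with no exceptional event.

*Step 2 (One scattering step).* Let $x$ and $y$ lie on one ray of a chart of $(\rho_0,\theta_0)$, with $0<\psi(y)-\psi(x)<\delta$. Suppose that the ray continues inside the chart for $4\delta$ beyond both points, and that a lit arc $S$ crosses it transversally at $y$. We show that $x$ is lit.

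Choose $\varepsilon\le1/100$ so that (6) holds for $S$ with radius $k^{-3\varepsilon}$. Put $w=k^{-2\varepsilon}$ and $R=\lceil k^{\varepsilon/2}\rceil$. Let $x'$ range over a small fixed disc about $x$, and put $B'=B(x',k^{-\varepsilon})$. After shrinking this disc and the neighborhoods, every ray through $B'$ meets $S$ at a point where $\psi-\psi(x')$ lies in a fixed compact subinterval of $(0,\delta)$.

Fix $\rho\in\mathcal U$ outside the exceptional event for $S$. Choose $t$ within $2w$ of $\psi(x')$ such that $0\notin[t-w,t]$. Since $Rw=o(k^{-\varepsilon})$, there are $R$ disjoint tubes as in Lemma 5 whose sources $f_1,\dots,f_R$ are supported in $B'$.

The central ray of the $l$th tube meets $S$. Within distance $k^{-3\varepsilon}=o(w)$ of the meeting point, there is a point where $|u|\ge k^{-a}$. By Lemma 4(a), $|u|\ge k^{-a}/2$ on the disc $B_l$ of radius $k^{-2a-3}$ about that point. This disc lies in the region where $|Gf_l|\ge ck^{-10}$, and it lies outside the other tubes. Put

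$$
\beta_l=\frac{\mathbf 1_{B_l}}{|B_l|}\,\frac{\overline{Gf_l}}{u\,|Gf_l|}.
$$

Let $J_\rho$ be the derivative of $F(\rho)=u|_{B'}\in L^2(B')$. By the symmetry of $G$,

$$
\int f_j\,J_\rho\beta_l=z\int\beta_l\,u\,Gf_j .
$$

This $R\times R$ matrix has diagonal entries of modulus at least $c|z|k^{-10}$ and other entries of modulus at most $C|z|k^{-15}$. Its least singular value is therefore at least $ck^{-6}$. The $L^2$ norms of the $f_j$ and $\beta_l$ are bounded by a fixed power of $k$, so $\operatorname{sv}_R(J_\rho)\ge k^{-a'}$ for a fixed $a'$.

By Lemma 1, $\sup_{B'}|u|>k^{-A}$ outside a further event of probability $2e^{-R}$. A union bound over a $k^{-\varepsilon}$-net of centers $x'$ proves (6) for the disc about $x$, with radius $k^{-\varepsilon/2}$.

*Step 3 (Chaining).* Let $\Omega^\circ$ be $\Omega$ with the finitely many junctions of $\theta_0$ removed. This set is connected. Call two of its points equivalent if they can be joined by finitely many ray segments, each contained in a chart of $(\rho_0,\theta_0)$.

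The equivalence classes are open. Indeed, a point off the interfaces is joined to all nearby points by short geodesics, and each of these is a ray for a suitable line $\Sigma$. Near a point on an interface, the normal rays join all points to a small neighborhood of one point off the interface. Hence there is only one class.

Next, there is a ray segment that starts transversally from a smooth arc of $\partial P$. If some such arc avoids the interfaces, take its tangent line as $\Sigma$. Otherwise some arc lies in a single interface, and we use a chart of that interface.

We can thus join a lit arc to any prescribed point of $\Omega^\circ$ by a finite chain of ray segments. Choose $\Gamma$ so large that each segment continues for $4\delta$ inside its chart. Divide the segments into pieces of $\psi$-length less than $\delta$, and orient $\psi$ in each chart so that it decreases along the chain. Every lit disc contains a lit arc through its center in any direction. Finitely many applications of Step 2 therefore prove the lemma. ∎

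### D. Proof of Lemma 3

*Proof:* By Lemma 4(a) and the symmetry of $G$,

$$
(J_\rho\beta)_l=z_l\int_\Omega\beta\,(u_l^2-u_l'^2).\tag{15}
$$

We construct directions $\beta_j$ on which this map is nearly triangular.

Put $\lambda=k^{1/300}$, so that $N\le\lambda^{1/8}$. On $B$, define

$$
\varpi(x)=\big(\operatorname{dist}(x,\partial B)/r\big)^{10(a+3)},\qquad M_j=\max\varpi|u_j|,\qquad M_j'=\max\varpi|u_j'|.
$$

We use the lower bound on $u_j$ only in the form $\max(M_j,M_j')\ge ck^{-a}$. By symmetry, we may then assume that $n>n'$ on $B$.

We need one fact about matrices. If an $N'\times N'$ triangular matrix $T$ has diagonal entries of modulus at least $d_0$ and all entries of modulus at most $d_1$, then

$$
\operatorname{sv}_{\lceil N'/2\rceil}(T)\ge d_0^2/(N'd_1).\tag{16}
$$

This holds because the product of its singular values is at least $d_0^{N'}$, while each of them is at most $N'd_1$.

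*Case 1:* $M_j\ge\lambda^{-20}M_j'$ for at least half of the indices. Keep only these indices, for which $M_j\ge ck^{-a-1}$. Let $y_j$ maximize $\varpi|u_j|$. Since $|u_j|\le Ck$, we have $\varpi(y_j)\ge k^{-a-3}$, and hence $\operatorname{dist}(y_j,\partial B)\ge k^{-1/5}$. Thus $\varpi\ge\varpi(y_j)/2$ on $B(y_j,2\lambda/k)$. The functions

$$
U_{lj}(X)=\varpi(y_j)\,u_l(y_j+\lambda X/k)/M_l
$$

are therefore bounded by $2$ on $B(0,2)$, and $|U_{jj}(0)|=1$.

The equation for $u_l$ has no source in $B$. Divide it by $D$ and rescale. Its principal part becomes $\Delta^2$. Its other coefficients differ by $O(\lambda^5/k)$ from those of $\Delta^2-\Lambda_{lj}^4$, where

$$
\Lambda_{lj}=\lambda(1+l/N)\,n(y_j).
$$

Interior elliptic estimates give $\|U_{lj}\|_{H^4(B(0,1))}\le C\lambda^4$. Hence $\|(\Delta^2-\Lambda_{lj}^4)U_{lj}\|_{L^2(B(0,1))}\le C\lambda^9/k$, and Lemma 6 applies. Denote the resulting transform by $Q_{lj}$. Define $Q'_{lj}$ and $\Lambda'_{lj}$ in the same way from $u_l'$, $M_l'$, and $n'$, with $Q'_{lj}=0$ if $M_l'=0$.

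Let $\xi_j$ be given by Lemma 6(b) for $U_{jj}$, and put

$$
\beta_j(x)=\varpi(y_j)^2(k/\lambda)^2\chi(X)^2e^{-i\xi_j\cdot X},\qquad X=k(x-y_j)/\lambda .
$$

By (15),

$$
T_{lj}:=\frac{(J_\rho\beta_j)_l}{z_lM_l^2}=Q_{lj}(\xi_j)-\Big(\frac{M_l'}{M_l}\Big)^2Q'_{lj}(\xi_j).\tag{17}
$$

We have $\Lambda_{jj}-\Lambda_{lj}\ge c\lambda^{7/8}$ for $l<j$, and $\Lambda_{jj}-\Lambda'_{lj}\ge\lambda^{7/8}$ for $l\le j$. Lemma 6(a) makes the corresponding terms of (17) at most $C\lambda^{-160}$.

Up to entrywise errors of this size, $T$ is triangular, with diagonal entries of modulus at least $\lambda^{-9}$ and all entries $O(\lambda^{40})$. By (16), $\operatorname{sv}_{\lceil N/4\rceil}(T)\ge\lambda^{-60}$.

*Case 2:* $M_j<\lambda^{-20}M_j'$ for at least half of the indices. Keep these indices, and repeat the construction with the primed and unprimed responses exchanged. The second term of (17) is now $O(\lambda^{-40})$ for all $l$ and $j$. Up to errors $O(\lambda^{-200})$, the first term is triangular, with bounded entries and diagonal entries of modulus at least $\lambda^{-9}$. Therefore (16) gives

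$$
\operatorname{sv}_{\lceil N/4\rceil}(T)\ge c\lambda^{-18}/N-CN\lambda^{-40}\ge\lambda^{-60}.
$$

In both cases, $\|\beta_j\|_{L^2}\le Ck$, and the normalizing maxima are at least $ck^{-a-1}$. Thus $T$ is obtained from $J_\rho$ by composing on both sides with maps whose norms are bounded by powers of $k$ that depend only on $a$. The lemma follows. ∎
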